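# The Shapley value and the core in large random Big Boss games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Big Boss games with $m$ weak players and total worth one form a polytope. We describe the core and the Shapley value of a uniformly random game in this polytope as $m\to\infty$. The Shapley value gives one half to the Big Boss and $1/(2m)$ to every weak player, up to exponentially small errors. The marginal contributions, which determine the core, are close in total variation to independent exponential variables of mean $m/2^{m+1}$. This gives a log-normal limit law for the projection parameter of Guardiola and Meca. We also measure the exceptional games. The Shapley value lies in the core for a fraction $(5/7+o(1))^{2^m}$ of all games. The Projected Shapley Value (PSV) allocation pays the weak players less than their marginal contributions for a fraction $(2/3+o(1))^{2^{m-1}}$, and in most of these games a single weak player has marginal contribution close to $1/3$. In a uniformly random total Big Boss game, the Shapley value of the boss tends to $3/4$. Finally, for the sampling scheme of Guardiola and Meca with a fixed even seed, the projection parameter tends to $2$.

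**Key words:** Big Boss games, Shapley value, core, random games, large deviations

**AMS Subject classification:** 91A12, 60F10, 52B11

## 1 Introduction

Big Boss games model cooperation that requires one particular agent, such as a landlord or the owner of a piece of information. Muto et al. (1988) introduced the class and showed that its core is a box: each weak player can receive anything between zero and their marginal contribution to the grand coalition. The $\tau$-value and the nucleolus lie at the centre of the box. The Shapley value coincides with them only in convex games, and it may fall outside the core.

Guardiola and Meca (2025) proposed a stable substitute, the PSV allocation. It is the projection of the Shapley value onto the diagonal of the core that runs from the best point of the boss to the best point of the weak players. Its position is governed by a parameter $\rho^v$, and they proved that $\rho^v\ge 1/2$. They then asked how $\rho^v$ is distributed over the population of all Big Boss games. From simulations with at most eleven players, they predicted that it is approximately log-normal. They also predicted that, with more than fifteen players, the PSV allocation almost always pays every weak player their full marginal contribution. To our knowledge neither prediction has been proved.

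The Shapley value has been analysed in other random models, such as weighted voting games with independent weights (Filmus et al., 2016). Here there are exponentially many dependent parameters. Uniformly random monotone games correspond to random linear extensions of the Boolean lattice (Stanley, 1986), whose number was estimated by Brightwell and Tetali (2003). That estimate is much too coarse to determine the law of the $m$ coordinates on which the core depends. For those we combine log-concavity and symmetry with the window bounds of Aires and Kahn (2025). The study of the typical metric space by Kozma et al. (2021) is close in spirit.

In this paper we prove both predictions for the uniform distribution on normalized Big Boss games, the first as a limit law. We find the limit law of the whole core and locate every coordinate of the Shapley value. We then determine the exact doubly exponential rates at which stable Shapley values, and exceptions to the second prediction, become rare. We also treat total Big Boss games. The procedure behind the original simulations is far from uniform, so we analyse it separately, for a fixed even seed.

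Section 2 fixes the notation. Section 3 contains the results on uniformly random games, and Section 4 deals with the sampling procedure. Section 5 lists some open questions. All proofs are in the Appendix.

## 2 Preliminaries on Big Boss games

Let $N=W\cup\{b\}$, where $b$ is the Big Boss and $W=\{1,\dots,m\}$ is the set of weak players, with $m\ge4$. There are $n=m+1$ players. A game is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For a vector $x$ we write $x(T)=\sum_{i\in T}x_i$. Put
$$M_i=v(N)-v(N\setminus i)\quad(i\in W),\qquad a=M(W).$$
The game is a *Big Boss game* if:

- (B1) $v$ is monotone;
- (B2) $v(S)=0$ whenever $b\notin S$;
- (B3) $v(N)-v(N\setminus T)\ge M(T)$ for all $T\subseteq W$.

Its core consists of the efficient allocations with $0\le x_i\le M_i$ for all $i\in W$ (Muto et al., 1988). We denote by $e_1(v)$ the core allocation with $x_i=M_i$ for all $i\in W$.

It is convenient to work with the *loss function* $w(T)=v(N)-v(N\setminus T)$, $T\subseteq W$. Let $\bar w_k$ be its average over sets of size $k$, and let $c_k=k!(m-k)!/(m+1)!$. The Shapley value $\phi$ (Shapley, 1953) satisfies
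$$\phi_i=\sum_{T\subseteq W\setminus i}c_{|T|}\,[w(T\cup i)-w(T)],\qquad \phi(W)=v(N)-\phi_b=\sum_{T\subseteq W}c_{|T|}w(T)=\frac1{m+1}\sum_{k=0}^m\bar w_k. \tag{1}$$
Adding the two expressions gives
$$L_i:=\phi(W)+\phi_i=\frac1m\sum_{k=0}^{m-1}\binom{m-1}{k}^{-1}\sum_{T\subseteq W\setminus i,\ |T|=k}w(T\cup i). \tag{2}$$
For $a>0$, the parameter of Guardiola and Meca (2025) can be written as
$$\rho^v=\frac{\sum_{i\in W}M_iL_i}{\sum_{i\in W}M_i(a+M_i)}, \tag{3}$$
and $\rho^v=1$ if $a=0$. The *PSV allocation* gives $\min\{\rho^v,1\}M_i$ to each $i\in W$ and the remainder to the boss. It equals $e_1(v)$ exactly when $\rho^v\ge1$. By (3), $\rho^v\le1$ whenever $\phi$ is in the core, and
$$\rho^v\ge \phi(W)/(2a)\quad\text{if }a>0. \tag{4}$$

Neither $\rho^v$ nor the stability of $\phi$ depends on the scale, so in Section 3 we take $v(N)=1$. Let $d=2^m-1$. The games satisfying (B1) and (B2) correspond to the polytope $\mathcal O\subset\mathbb R^d$ of monotone maps $w$ from the nonempty subsets of $W$ to $[0,1]$. The Big Boss games correspond to
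$$\mathcal B=\Big\{w\in\mathcal O:\ w(T)\ge\sum_{i\in T}w(i)\text{ for all }T\Big\}.$$

**Definition 2.1.** A *random Big Boss game* is a game with $v(N)=1$ whose loss function is uniformly distributed on $\mathcal B$. We write $\mathbb P$ for its law.

All limits are taken as $m\to\infty$.

## 3 The Shapley value and its projection in random Big Boss games

The first result describes the typical game.

**Theorem 3.1.** *Let $v$ be a random Big Boss game.*

1. *For large $m$, with probability at least $1-e^{-m^2/2}$,*
$$\Big|\phi_b-\frac12\Big|\le 2m^4\,2^{-m/2}\qquad\text{and}\qquad\Big|\phi_i-\frac1{2m}\Big|\le 2m^3\,2^{-m/2}\quad\text{for all }i\in W.$$
2. *The total variation distance between $\frac{2^{m+1}}{m}(M_1,\dots,M_m)$ and a vector of $m$ independent exponential variables of mean one tends to zero.*
3. *The variable $\sqrt m\,\big(\log\rho^v-\log(2^m/m^2)\big)$ converges in distribution to a standard normal variable.*

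Thus the Shapley value typically gives half of the worth to the weak players, while every core allocation gives them an exponentially small share. Part 3 is the predicted log-normal law, with explicit parameters. The prediction about games with more than fifteen players holds in the following non-asymptotic form.

**Proposition 3.2.** *For $m\ge8$ we have $\mathbb P(\rho^v\le1)\le2m^m\exp(-2^m/(10m))$. In particular, for every $n>15$, with probability greater than $1-10^{-76}$ the PSV allocation is $e_1(v)$ and the Shapley value is outside the core.*

Our second main result determines how rare the exceptional games are, and what they look like.

**Theorem 3.3.** *Let $v$ be a random Big Boss game.*

1. *We have*
$$\mathbb P\big(\phi\in Core(N,v)\big)=\Big(\frac57+o(1)\Big)^{2^m}.$$
*Conditionally on this event, $a\to4/7$ and $\phi_b\to3/7$ in probability.*
2. *Fix $r\ge5/8$ and put $q=4r-1$. Then*
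$$\mathbb P(\rho^v\le r)=\Big(1-\frac1q+o(1)\Big)^{2^{m-1}}.$$
*Conditionally on this event, $\max_iM_i\to1/q$ and $a-\max_iM_i\to0$ in probability. The same statements hold for the event $\rho^v<r$.*

Taking $r=1$ gives the following.

**Corollary 3.4.** *The PSV allocation of a random Big Boss game differs from $e_1(v)$ with probability $(2/3+o(1))^{2^{m-1}}$. Given that it does, with probability tending to one, one weak player has marginal contribution $1/3+o(1)$ and the marginal contributions of the others add up to $o(1)$.*

So the conclusion does not require exact uniformity. The PSV allocation is $e_1(v)$ with probability tending to one under any law whose density with respect to $\mathbb P$ is at most $c^{2^{m-1}}$, for fixed $c<3/2$. The constant $3/2$ cannot be increased. The next example gives the intuition for the two rates.

**Example 3.5.** Let $m$ be odd and let $w(T)=1$ for $|T|>m/2$. Consider three choices of $w(T)$ for $|T|<m/2$.

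| $w(T)$ for small $T$ | $a$ | Outcome |
|---|---|---|
| $0$ | $0$ | $\phi_b=1/2$, and the core gives everything to the boss |
| $4\lvert T\rvert/(7m)$ | $4/7$ | $\phi(W)=\frac47-\frac1{14m}$, and $\phi$ is in the core |
| $1/3$ if $1\in T$, and $0$ otherwise | $1/3$ | $\rho^v=1+\frac1{2m}$ |

Nearly all coordinates of $\mathcal B$ belong to sets of size close to $m/2$. With the marginal contributions of the first row, these coordinates may range over $[0,1]$. In the second row, (B3) confines them to an interval of length about $5/7$. In the third row, it confines half of them to an interval of length $2/3$. Since $2/3>(5/7)^2$, the asymmetric choice leaves more volume.

In many applications, a weak player adds less to a larger coalition containing the boss. Big Boss games with this property are called *total* (see Voorneveld et al., 2002). Equivalently, $w$ is supermodular. Here the boss typically does better.

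**Theorem 3.6.** *Let $v$ be uniformly distributed among the total Big Boss games with $v(N)=1$. Then $\phi_b\to3/4$ in probability, and the PSV allocation equals $e_1(v)$ with probability tending to one.*

## 4 Statistical analysis of the layered sampling scheme

Guardiola and Meca (2025) generate integer-valued games layer by layer from a seed $\mu$, and their parameter estimates use $\mu=1000$. We formalize their procedure as follows.

**Definition 4.1.** Draw $v(\{b\})$ uniformly from $\{1,\dots,\mu\}$. For $s=2,\dots,n$, give each coalition of size $s$ containing $b$ the largest worth of size $s-1$, plus an independent uniform increment from $\{0,\dots,\mu\}$. Coalitions without $b$ have worth zero. The *layered game* is the resulting game conditioned on (B3).

**Theorem 4.2.** *Fix an even $\mu\ge2$ and let $v$ be the layered game. Then*
$$\sqrt m\,(\log\rho^v-\log2)\ \longrightarrow\ \mathcal N\Big(0,\frac{\mu+4}{3\mu}\Big)$$
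*in distribution. Moreover, there is $c=c(\mu)>0$ such that, for large $m$, the PSV allocation equals $e_1(v)$ with probability at least $1-e^{-cm}$.*

The log-normal shape seen in the simulations is therefore correct in the limit, but the fitted parameters do not extend to large $n$. The fitted location $0.67\log n-1.313$ is unbounded, whereas the true location tends to $\log2$. The scale, which appeared to settle near $0.215$, decays like $m^{-1/2}$.

The reason is that conditioning on (B3) pushes the increments of the coalitions $N\setminus i$ into the upper half of their range. The triangle inequality has a similar effect on the distances of a random metric space (Kozma et al., 2021). Comparison with Theorem 3.1 shows that the layered game has a much larger core, relative to $v(N)$, than a typical Big Boss game.

## 5 Concluding Remarks

In each of the three models studied here, the PSV allocation gives the weak players their best core allocation with probability tending to one. Under the uniform law, the most likely way for this to fail is the presence of one weak player whose marginal contribution is a third of the total worth.

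Several questions remain open. Our upper bound in Theorem 3.3(2) needs $r\ge5/8$, although the lower bound holds for every $r>1/2$. We have not determined the corresponding rates for total Big Boss games. It would also be natural to study clan games, which have several veto players.

## Appendix - Proofs

The letter $C$ denotes absolute constants, which may change from line to line. For a finite poset $P$, let $\operatorname{ext}(P)$ be its number of linear extensions. Its *order polytope*, the set of monotone maps $P\to[0,1]$, has volume $\operatorname{ext}(P)/|P|!$. A uniform point of it is obtained by arranging $|P|$ independent uniform variables according to an independent uniform linear extension (Stanley, 1986). We use the following known results.

- **(T1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). We combine this with *symmetrization*: if a log-concave function is invariant under a group of coordinate permutations, then averaging its argument over the group does not decrease its value.
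- **(T2)** If a real variable $X$ has a log-concave density, then $\Pr(|X|>s\sqrt{\mathbb EX^2})\le e^{1-s}$. A log-concave density on $\mathbb R^k$ with covariance matrix $\Sigma$ is at most $C_k(\det\Sigma)^{-1/2}$ (Lovász and Vempala, 2007, Section 5).
- **(T3)** The coordinates of a uniform point of an order polytope have nonnegative covariances. This is the continuous FKG inequality (Karlin and Rinott, 1980), which applies because the polytope is a sublattice of the cube.
- **(T4)** For an antichain $A$ of $P$, $\sum_{x\in A}\operatorname{ext}(P-x)\le\operatorname{ext}(P)$ (Edelman et al., 1989; see Aires and Kahn, 2025, Theorem 5.6).
- **(T5)** The Boolean lattice $B_k$ satisfies $2^{-k}\log\operatorname{ext}(B_k)=\log\binom{k}{\lfloor k/2\rfloor}-\frac32+o(1)$ (Brightwell and Tetali, 2003). By Stirling's formula, the volume $\omega_k$ of its order polytope satisfies $\omega_k^{1/2^k}\sim\sqrt{2/(\pi ek)}$. Hence $\omega_{m-1}^2=\omega_me^{o(2^m)}$.

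The *cone model* of a convex body $K\subset\mathbb R^k$ is the pair $(y,V)$ with density proportional to $e^{-V}$ on $\{V>0,\ y\in VK\}$. Its normalizing constant is $k!\operatorname{vol}K$. The point $y/V$ is uniform on $K$ and independent of $V$, which has the Gamma law with mean and variance $k+1$. For bodies in $\mathbb R^d$ this gives $\mathbb EV=2^m$.

Let $P_k$ be the poset of subsets of $W$ with at least $k$ elements, and let $\mathbb Q_k$ be the cone model of its order polytope. The order polytope of $P_1$ is $\mathcal O$. We write $\mathbb P_{\mathcal O}$ and $\mathbb E_{\mathcal O}$ for the uniform law on $\mathcal O$ and its expectation.

For $t\in\mathbb R^m$, put $\bar t=t(W)/m$ and
$$Z(t)=\frac1{\operatorname{ext}(P_2)}\int e^{-V}\,dy\,dV.$$
The integral runs over $V\in\mathbb R$ and monotone $y:P_2\to\mathbb R$ with $y(W)\le V$ and $y(T)\ge t(T)$ for all $T\in P_2$. Then $Z(0)=1$. In the cone model of $\mathcal B$, the vector $VM$ has density proportional to $Z$ on $\mathbb R_+^m$. Finally, let $p_k=2^{-m}\sum_{j=0}^k\binom mj$.

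**Lemma A.1.**

1. *$Z$ is symmetric and log-concave, and $Z(t)\le e^{-2\bar t}$ on $\mathbb R^m$.*
2. *$\mathbb P(a\ge x)\le m^m\exp(-x2^m/m)$ for $x\ge0$.*
3. *$\operatorname{vol}\mathcal B\ge m^{-m}\operatorname{vol}\mathcal O$, and hence $\mathbb P\le m^m\,\mathbb P_{\mathcal O}$.*
4. *If $|T|=k$, then $\mathbb E_{\mathcal O}w(T)+\mathbb E_{\mathcal O}w(W\setminus T)=1-2^{-m}$ and $1-2p_{m-k}\le\mathbb E_{\mathcal O}w(T)\le2p_k$.*

*Proof.* (1) Symmetry is clear, and log-concavity follows from (T1). Symmetrization gives $Z(t)\le Z(\bar t,\dots,\bar t)$. At this constant vector the constraints force $y\ge2\bar t$ everywhere. Subtracting $2\bar t$ from $y$ and $V$ gives the bound.

(2) For $t\ge0$, add $t(T)$ to each $y(T)$ and $t(W)$ to $V$. This maps the domain of $Z(0)$ into that of $Z(t)$. Hence $Z(t)\ge e^{-t(W)}$ and $\int_{\mathbb R_+^m}Z\ge1$. Jensen's inequality in $V$ and part 1 give
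$$\mathbb Ee^{2^ma/m}\le\mathbb Ee^{Va/m}\le\int_{\mathbb R_+^m}e^{\bar t}Z(t)\,dt\le m^m.$$
Now apply Markov's inequality.

(3) Fix $1\le k<m$. Under $\mathbb Q_1$, let $z$ be the restriction of $y$ to sets of size at most $k$. On the cone of nonnegative monotone $z$, its density is proportional to
$$Z_k(z)=\mathbb Q_{k+1}\big(y(T)\ge z(S)\text{ whenever }S\subset T,\ |S|=k,\ |T|=k+1\big).$$
As in part 1, symmetrization and translation give $Z_k(z)\le e^{-\bar z_k}$, where $\bar z_k$ is the average over sets of size $k$. For $k=1$ this yields
$$\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}\mathcal O}=\frac{\int_{\mathbb R_+^m}Z}{\int_{\mathbb R_+^m}Z_1}\ge m^{-m}.$$

(4) Let $\sigma(T)$ be the rank of $w(T)$ among the $d$ coordinates, with $\sigma(\emptyset)=0$. Then $\mathbb E_{\mathcal O}w(T)=2^{-m}\mathbb E\sigma(T)$. The map $T\mapsto d-\sigma(W\setminus T)$ is again a uniform linear extension, which proves the identity.

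For the inequalities we use a standard dilation argument. The function $g=-\log Z_k$ is convex with $g(0)=0$, so $g(z/2)\le g(z)/2$. Its domain is a cone of dimension $d_k=2^mp_k-1$. Therefore
$$\mathbb Ee^{g(z)/2}=\frac{\int e^{-g(z)/2}\,dz}{\int e^{-g(z)}\,dz}\le\frac{\int e^{-g(z/2)}\,dz}{\int e^{-g(z)}\,dz}=2^{d_k}.$$
It follows that $\mathbb E\bar z_k\le\mathbb Eg(z)\le2d_k$, that is, $\mathbb E_{\mathcal O}w(T)\le2p_k-2^{1-m}$. This also holds trivially for $k=0$ and $k=m$. Applying it to $W\setminus T$ and using the identity gives the lower bound. ∎

The next lemma shows that the bound in Lemma A.1(1) is sharp up to a constant on a large region. Put $R=m^{11/10}$ and $\psi(t)=-\log Z(t)-2\bar t$. The function $\psi$ is symmetric, convex and nonnegative.

**Lemma A.2.** *For large $m$, $\psi(t)\le C$ whenever $\|t\|_\infty\le R$ and $\|t\|_2\le m^{3/2}$.*

*Proof.* We work under $\mathbb Q_2$. Given $V$ and all other coordinates, $y(T)$ is uniform on an interval, whose length we call $\ell(T)$. Integrating out $y(T)$, and then using (T4) and symmetry, we get
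$$\mathbb E\frac1{\ell(T)}=\frac{\operatorname{ext}(P_2-T)}{\operatorname{ext}(P_2)}\le\binom m{|T|}^{-1}. \tag{5}$$
Equality holds for $|T|=2$, because the ratio is then the probability that a uniform linear extension starts with $T$. By Jensen's inequality, the expected conditional variance of $y(T)$ is
$$\mathbb E\,\ell(T)^2/12\ge\binom m{|T|}^2/12.$$
This use of the "window" $\ell(T)$ follows Aires and Kahn (2025).

Let $|T|=k\in\{3,4\}$. Consider the vector formed by $y(T)$ and the $k$ values $y(T\setminus i)$, $i\in T$. It has a log-concave density. The determinant of its covariance matrix is the product of the residual variances in successive linear regressions. Each of these is at least the corresponding expected conditional variance above. By (T2), the density is at most $C\binom mk^{-1}\binom m{k-1}^{-k}\le Cm^{-k^2}$. If $y(T)\le x$, the vector lies in $[0,x]^{k+1}$. Thus
$$\mathbb Q_2(y(T)\le x)\le Cx^{k+1}m^{-k^2}\qquad(k=3,4). \tag{6}$$

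Let $G$ be the event that $y(T)\ge4R$ for all $|T|=3$ and $y(T)\ge mR$ for all $|T|=4$. By (6),
$$\mathbb Q_2(G^c)\le CR^4m^{-6}+C(mR)^5m^{-12}\le Cm^{-3/2}.$$
Write $\ell_{ij}=\ell(\{i,j\})=\min_{k\ne i,j}y(\{i,j,k\})$ and $Y=\binom m2/\ell_{12}$. By (5), $\mathbb EY=1$. By (6) and a union bound, $\mathbb Q_2(Y\ge s)\le Cs^{-4}$, so $\mathbb EY^3\le C$. Hölder's inequality gives $\mathbb E[Y\mathbf 1_{G^c}]\le C/m$. Consequently,
$$\mathbb E[Y\mid G]=1+O(1/m),\qquad \mathbb E[Y^2\mid G]\le C. \tag{7}$$

Now let $\|t\|_\infty\le R$. The event $G$ does not involve the pair coordinates, and on $G$ all constraints $y(T)\ge t(T)$ with $|T|\ge3$ hold. The coordinate of the pair $\{i,j\}$ ranges over $[t_i+t_j,\ell_{ij}]$ in $Z(t)$, and over $[0,\ell_{ij}]$ in $Z(0)$. Hence
$$Z(t)\ge\mathbb E\Big[\mathbf 1_G\prod_{i<j}\Big(1-\frac{t_i+t_j}{\ell_{ij}}\Big)\Big].$$
On $G$ each fraction has absolute value at most $1/2$, and $\log(1-x)\ge-x-x^2$ in that range. Jensen's inequality and the symmetry of $G$ give
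$$\log Z(t)\ge\log\mathbb Q_2(G)-2\bar t\,\mathbb E[Y\mid G]-\frac{2m\|t\|_2^2}{\binom m2^2}\,\mathbb E[Y^2\mid G].$$
If $\|t\|_2\le m^{3/2}$, then $|\bar t|\le m$, and by (7) the right side is at least $-2\bar t-C$. ∎

**Proof of Theorem 3.1.** (1) We first work under $\mathbb P_{\mathcal O}$. By (1), symmetry and Lemma A.1(4), $\mathbb E_{\mathcal O}\phi_i=(1-2^{-m})/(2m)$.

Let $\Lambda=\sum_Tw(T)$, which is a sum of $d$ independent uniform variables. Their order statistics satisfy
$$\operatorname{Cov}(U_{(j)},U_{(l)})=\frac{j(d+1-l)}{(d+1)^2(d+2)}\quad(j\le l),\qquad\text{so}\qquad\operatorname{Cov}(U_{(l)},\Lambda)=\frac{l(d+1-l)}{2(d+1)(d+2)}.$$
The ranks are independent of the order statistics. Hence, for $|T|=k$,
$$\operatorname{Cov}(w(T),\Lambda)\le\tfrac12\min\{\mathbb E_{\mathcal O}w(T),\,1-\mathbb E_{\mathcal O}w(T)\}\le\min\{p_k,p_{m-k}\}\le m\binom mk2^{-m}.$$
By (1), $\phi_i=\sum_T\gamma_Tw(T)$ with $|\gamma_T|\le\binom m{|T|}^{-1}$. Using (T3) and $\gamma_S\gamma_T\le(\gamma_S^2+\gamma_T^2)/2$, we obtain
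$$\operatorname{Var}\phi_i\le\sum_{T\neq\emptyset}\gamma_T^2\operatorname{Cov}(w(T),\Lambda)\le m^22^{-m}.$$
By (T2), $\phi_i$ is within $m^32^{-m/2}$ of its mean outside an event of probability at most $e^{1-m^2}$. By Lemma A.1(3), the $\mathbb P$-probability that this fails for some $i$ is at most $m^{m+1}e^{1-m^2}$. The claims follow, since $\phi_b=1-\phi(W)$.

(2) Let $\xi$ have $m$ independent exponential coordinates of mean $m/2$. Its density is proportional to $e^{-2\bar t}$. The density of $VM$ with respect to the law of $\xi$ is therefore $e^{-\psi}/\mathbb Ee^{-\psi(\xi)}$.

Let $\xi^\uparrow$ be the increasing rearrangement of $\xi$, and let $t^*=\mathbb E\xi^\uparrow$. The $k$th coordinate of $\xi^\uparrow$ has the law of $\frac m2\sum_{j=m-k+1}^mE_j/j$, where the $E_j$ are independent standard exponentials. Thus
$$\|t^*\|_\infty=O(m\log m),\qquad\|t^*\|_2^2\le\mathbb E\|\xi\|_2^2=m^3/2,\qquad\mathbb E\|\xi^\uparrow-t^*\|_2^2=O(m^2\log m)=o(R^2).$$
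By Lemma A.2, for large $m$ we have $0\le\psi\le C$ on the Euclidean ball of radius $R/2$ around $t^*$. Convexity then gives $|\psi(t)-\psi(t^*)|\le2C\|t-t^*\|_2/R$ on this ball. Since $\psi(\xi)=\psi(\xi^\uparrow)$, it follows that $\psi(\xi)-\psi(t^*)\to0$ in probability. As $\psi\ge0$ and $\psi(t^*)\le C$, the relative density tends to one in $L^1$. So $d_{TV}(VM,\xi)\to0$.

It remains to replace $V$ by $2^m$. The density $f$ of $M$ is nonincreasing in each coordinate on $\mathbb R_+^m$, because increasing $M$ only tightens the constraints on the other coordinates of $w$. For $\lambda\ge1$, the density of $\lambda M$ is therefore at least $\lambda^{-m}f$. Hence $d_{TV}(M,\lambda M)\le m|\log\lambda|$ for every $\lambda>0$. Since $V$ is independent of $M$ and $2^{-m}V=1+O_P(2^{-m/2})$, we conclude that $d_{TV}(2^mM,VM)\to0$.

(3) By part 1, $L_i=\frac12+O_P(1/m)$ uniformly in $i$. By part 2, $\sum_iM_i^2/a^2=O_P(1/m)$. So (3) gives $\rho^v=(1+O_P(1/m))/(2a)$. By part 2 again, $2^{m+1}a/m^2$ is close in total variation to the average of $m$ independent standard exponentials. The central limit theorem completes the proof. ∎

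**Proof of Proposition 3.2.** Let $T_x$ contain each weak player independently with probability $x$. Since $c_k=\int_0^1x^k(1-x)^{m-k}dx$, monotonicity gives, for each fixed $w$,
$$\phi(W)=\int_0^1\mathbb E\,w(T_x)\,dx\ge\tfrac12\,\mathbb E\,w(T_{1/2})=2^{-m-1}\Lambda.$$
By (4), $\rho^v\le1$ forces $a\ge0.1$ or $\Lambda\le0.4\cdot2^m$. Lemma A.1(2) bounds the probability of the first event by $m^m\exp(-2^m/(10m))$. Lemma A.1(3) and Hoeffding's inequality bound that of the second by
$$m^m\exp\big(-2(0.1\cdot2^m-0.5)^2/d\big)\le m^m\exp(-2^m/80)\qquad(m\ge8).$$
This proves the inequality. Its right side is below $10^{-76}$ at $m=15$ and decreases from there on. ∎

For the large deviations we single out one weak player $i$. Put
$$k_-=\Big\lfloor\frac{m-1}2-m^{2/3}\Big\rfloor,\qquad k_+=\Big\lceil\frac{m-1}2+m^{2/3}\Big\rceil,\qquad s_i=\frac{a+M_i}2,\qquad u_i=\frac{a-M_i}2.$$
Let $H_i$ be the average of $w(S\cup i)$ over the sets $S\subseteq W\setminus i$ of size $k_+$. On $\mathcal B$ we have $a\le w(W)\le1$, so $(s_i,u_i,H_i)\in[0,1]^3$. Define
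$$\Phi(s,u,H)=(H-s)_+(H-u)_+.$$

**Lemma A.3.** *Uniformly on $\mathcal B$,*
$$2L_i\ge s_i-u_i/2+H_i-o(1). \tag{8}$$
*Moreover, for each fixed $\gamma\in(0,1]$,*
$$\mathbb P\big(\Phi(s_i,u_i,H_i)\le\gamma\text{ for some }i\in W\big)\le(\gamma+o(1))^{2^{m-1}}. \tag{9}$$

*Proof.* Fix $i$ and drop it from the notation for $s,u,H$. In (2), the average over sets of size $k$ is at least $M_i+2uk/(m-1)$ by (B3). For $k\ge k_+$ it is at least $H$ by monotonicity. So $L_i\ge M_i/2+u/4+H/2-o(1)$. This is (8), since $M_i=s-u$.

Call $T$ *central* if $k_-<|T\setminus i|<k_+$. Let $D$ be the number of central subsets of $W\setminus i$, and let $\Omega$ be the volume of their order polytope. By Hoeffding's inequality, $2^{m-1}-D=o(2^m/m)$. Every linear extension of these sets extends to all subsets of $W\setminus i$. Hence
$$\Omega\le\omega_{m-1}(2^{m-1})!/D!\le\omega_{m-1}e^{o(2^m)}.$$
Since $\omega_m\le\operatorname{vol}\mathcal O$, (T5) and Lemma A.1(3) give
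$$\Omega^2\le e^{o(2^m)}\operatorname{vol}\mathcal B. \tag{10}$$

Let $z$ be the vector of noncentral coordinates of $w$, and let $F(z)$ be the volume of the section of $\mathcal B$ over $z$. For large $m$ the singletons are noncentral, so $z$ determines $(s,u,H)$. The function $F$ is log-concave and invariant under permutations of $W\setminus i$. Hence $F(z)\le F(z^*)$, where $z^*$ is the average of $z$ over these permutations.

In the section over $z^*$ we have $w(i)=s-u$ and $w(j)=2u/(m-1)$ for $j\ne i$. We also have $w(S\cup i)=H$ for every $S\subseteq W\setminus i$ of size $k_+$. By (B3) and monotonicity, every central $S\subseteq W\setminus i$ satisfies
$$u-\eta\le w(S)\le H,\qquad s-\eta\le w(S\cup i)\le H,$$
where $\eta=O(m^{-1/3})$. Both $S\mapsto w(S)$ and $S\mapsto w(S\cup i)$ are monotone. Therefore
$$F(z)\le\Omega^2\,(H-u+\eta)_+^D\,(H-s+\eta)_+^D\le\Omega^2\big(\Phi(s,u,H)+3\eta\big)^D.$$
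The vector $z$ ranges over a subset of a unit cube. Integrating over the $z$ with $\Phi\le\gamma$, using (10), and summing over $i$ gives (9). ∎

**Proof of Theorem 3.3.** *Lower bounds.* Fix $\beta\in(1/2,1)$. For $|T|>\beta m$, Lemma A.1(4) gives
$$\mathbb E_{\mathcal O}(1-w(T))^2\le2p_{m-|T|}\le2e^{-2(\beta-1/2)^2m}.$$
By (T2), $\mathbb P_{\mathcal O}(w(T)<1/2)\le\exp(-e^{cm})$ for some $c=c(\beta)>0$ and large $m$. Combine this with Lemma A.1(2), Lemma A.1(3) and Theorem 3.1(1). We obtain a set $\mathcal G\subseteq\mathcal B$ with $\mathbb P(\mathcal G)\to1$ on which, uniformly,
$$a=o(1),\qquad m\phi_i=\tfrac12+o(1)\ \text{ for all }i\in W,\qquad w(T)\ge\tfrac12\ \text{ for all }|T|>\beta m.$$
We map $\mathcal G$ into each event by an injective affine map $w\mapsto w'$. Primes denote quantities computed from $w'$.

For part 1, fix $\alpha\in(4/7,2/3)$, put $\lambda=1-\alpha\beta$, and let
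$$w'(T)=\lambda w(T)+\alpha\min\{|T|/m,\beta\}.$$
Then $w'\in\mathcal O$, $M_i'=\lambda M_i+\alpha/m$ and $a'=\alpha+o(1)$. For $|T|\le\beta m$, condition (B3) is inherited from $w$. For $|T|>\beta m$ it holds when $m$ is large, because $w'(T)\ge\lambda/2+\alpha\beta\ge1/2+\alpha/4>\alpha$. Thus $w'\in\mathcal B$. By (1) and the symmetry of the added term,
$$m\phi_i'=\frac\lambda2+\alpha\Big(\beta-\frac{\beta^2}2\Big)+o(1)=\frac12+\frac{\alpha\beta(1-\beta)}2+o(1)\le\frac12+\frac\alpha8+o(1).$$
Since $\alpha>4/7$, this is less than $\alpha\le mM_i'$ for large $m$. So $\phi'$ is in the core. The map has determinant $\lambda^d$. Letting $\alpha\downarrow4/7$ and $\beta\downarrow1/2$ gives the lower bound $(5/7-o(1))^{2^m}$.

For part 2, fix $\alpha\in(1/q,1)$ and let
$$w'(T)=\begin{cases}\alpha+(1-\alpha)w(T),&1\in T,\\(1-\alpha)w(T),&1\notin T,\ |T|=1,\\w(T),&1\notin T,\ |T|\ge2.\end{cases}$$
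This function is monotone, since $(1-\alpha)x\le x\le\alpha+(1-\alpha)x$ on $[0,1]$. It satisfies (B3), since
$$w'(T)\ge(1-\alpha)M(T)+\alpha\mathbf 1_{\{1\in T\}}=M'(T).$$
We have $M_1'=\alpha+o(1)$ and $a'-M_1'=o(1)$. By (2), $L_1'=\alpha+(1-\alpha)L_1=(1+\alpha)/2+o(1)$, and $0\le L_j'\le1$ for all $j$. By (3), $\rho'=(1+\alpha)/(4\alpha)+o(1)$, which is less than $r$ for large $m$. The determinant is $(1-\alpha)^{2^{m-1}+m-1}$. Letting $\alpha\downarrow1/q$ gives $\mathbb P(\rho^v<r)\ge(1-1/q-o(1))^{2^{m-1}}$.

*Upper bound in part 2.* Suppose $\rho^v\le r$ and discard the null event $a=0$. By (3), some $i$ satisfies $L_i\le2rs_i$. By (8), $H_i\le qs_i+u_i/2+o(1)$. By compactness, $(s_i,u_i,H_i)$ is within $o(1)$ of
$$K=\{(s,u,H)\in[0,1]^3:\ H\le qs+u/2\}.$$
At a point of $K$ where $\Phi>0$, we have $s\ge(H-u/2)/q$ and $H>u$. Therefore
$$\Phi\le\frac{\big((q-1)H+u/2\big)(H-u)}q=\frac{(q-1)H^2-(q-\frac32)Hu-u^2/2}q\le1-\frac1q,$$
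because $q\ge3/2$. Equality holds only at $(s,u,H)=(1/q,0,1)$. Now (9) gives the upper bound.

Outside any fixed neighbourhood of the maximizer, the maximum of $\Phi$ on $K$ is strictly smaller. By (9) and the lower bound, the corresponding games have conditional probability tending to zero. So, for the chosen player, $M_i=s_i-u_i\to1/q$ and $a-M_i=2u_i\to0$ in conditional probability. The argument applies equally to the event $\rho^v<r$.

*Upper bound in part 1.* If $\phi$ is in the core, then $L_i\le a+M_i=2s_i$ for every $i$. Choose $i$ with $M_i\le1/m$. Then $s_i-u_i=o(1)$, and (8) gives $H_i\le7s_i/2+o(1)$. Hence $(s_i,u_i,H_i)$ is within $o(1)$ of
$$\{(s,u,H)\in[0,1]^3:\ s=u,\ H\le7s/2\}.$$
On this set $\Phi\le(5H/7)^2\le(5/7)^2$, with equality only at $(2/7,2/7,1)$. As before, (9) gives the upper bound and conditional convergence to this point. In particular, $a=s_i+u_i\to4/7$. Finally,
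$$a\ge\phi(W)=L_i-\phi_i\ge L_i-1/m\ge4/7-o_P(1)$$
by (8), so $\phi_b\to3/7$. ∎

**Proof of Corollary 3.4.** Apply Theorem 3.3(2) to the event $\rho^v<1$, for which $q=3$. ∎

**Proof of Theorem 3.6.** The polytope of total games is defined by $M_i\ge0$, $w(W)\le1$, and the nonnegativity of the second differences
$$w(T\cup\{i,j\})-w(T\cup i)-w(T\cup j)+w(T)\qquad(i\ne j,\ i,j\notin T).$$
Work in its cone model. Translating $V$ shows that $\Pr(V-y(W)\ge x)=e^{-x}$. Adding $x\mathbf 1_{\{i\in T\}}$ to $y(T)$ and $x$ to $V$ shows that $\Pr(y(i)\ge x)=e^{-x}$. Hence $\mathbb E(1-w(W))=2^{-m}$ and $\mathbb Ea=m2^{-m}$.

For $0\le k\le m-2$ there are $\nu_k=\binom m2\binom{m-2}k$ second differences with $|T|=k$. Add $x(|T|-k-1)_+$ to each $y(T)$ and $x(m-k-1)$ to $V$. This raises each of these differences by $x$ and leaves all other constraints unchanged. So all $\nu_k$ of them exceed $x$ with probability $e^{-x(m-k-1)}\le e^{-x}$.

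Their joint survival function is log-concave by (T1), and the permutations of $W$ act transitively on them. Symmetrizing the threshold vector $(x,0,\dots,0)$ shows that any one of them exceeds $x$ with probability at most $e^{-x/\nu_k}$. Therefore $\delta_k=\bar w_{k+2}-2\bar w_{k+1}+\bar w_k\ge0$ satisfies
$$\mathbb E\delta_k\le2^{-m}\nu_k\le m^2\,2^{-m}\binom mk.$$

We have the identity
$$\bar w_j=\frac{ja}m+\sum_{k=0}^{m-2}\delta_k\,(j-k-1)_+.$$
By the bounds above and Hoeffding's inequality, the first term and the terms with $|k-m/2|>m^{2/3}$ contribute $o_P(1)$, uniformly in $j$. Since $\bar w_m=1-o_P(1)$, the remaining $\delta_k$ add up to $(2+o_P(1))/m$. Hence $\bar w_j=(2j/m-1)_++o_P(1)$ uniformly in $j$. By (1), $\phi(W)\to1/4$. By (4), $\rho^v\to\infty$ in probability. ∎

**Proof of Theorem 4.2.** Put $h=\mu/2$ and $\theta=\mu/(\mu+1)$. Constants in this proof may depend on $\mu$. Before conditioning, let $X_T$ be the increment of the coalition $N\setminus T$, for $T\subsetneq W$. Let $J_k=\max_{|T|=k}X_T$ and $A=J_0+J_1$. The game is monotone, and
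$$w(T)=J_0+\dots+J_{|T|}-X_T\quad(T\ne W),\qquad w(W)=J_0+\dots+J_{m-1}.$$
In particular, $M_i=A-X_i$. Consider the independent events
$$F=\{A=\mu,\ X_i\ge h\text{ for all }i\in W\},\qquad E=\{J_k=\mu\text{ for }2\le k\le m-2\}.$$
For each $(X_i)\in\{h,\dots,\mu\}^m$, exactly one value of $X_\emptyset$ gives $A=\mu$. So $\Pr(F)=(h+1)^m(\mu+1)^{-m-1}$. Given $F\cap E$, the $M_i$ are independent and uniform on $\{0,\dots,h\}$. Also $\Pr(E^c)\le m\theta^{\binom m2}$.

Let $m\ge6$. On $F\cap E$ we have $w(T)\ge(|T|-1)\mu\ge|T|h$ for $2\le|T|\le m-2$. For larger $T$ we have $w(T)\ge(m-3)\mu\ge mh$. So (B3) holds on $F\cap E$. Moreover, $\big|w(T)-\mu|T|\big|\le3\mu$ for all $T$ on this event.

We now show that (B3) rarely holds outside $F$. Call a pair *bad* if $X_i+X_j<A$. For a bad pair, (B3) requires $X_{\{i,j\}}<J_2\le\mu$. Given $X_\emptyset$ and the $X_i$, condition (B3) therefore has probability at most $\theta^{\#\text{bad pairs}}$.

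Fix $A\in\{0,\dots,2\mu\}$; together with the $X_i$, it determines $X_\emptyset$. Call $i$ *low* if $X_i<A/2$. Any two low players form a bad pair. The other players have values in $[A/2,\min\{A,\mu\}]$. There are two cases.

- If $A\ne\mu$, this interval contains at most $h$ integers.
- If $A=\mu$ and $F$ fails, there is a low player. This player forms a bad pair with every $j$ for which $X_j=h$.

In both cases, summing over the value of a player who is not low contributes a factor of at most $h+\theta$. Summing over $A$ and over the number $l$ of low players gives
$$\Pr\big(\text{(B3)}\cap F^c\big)\le\frac{(2\mu+1)(h+\theta)^m}{(\mu+1)^{m+1}}\sum_{l=0}^m\big(m(\mu+1)\big)^l\theta^{\binom l2}\le\Big(\frac{h+\theta}{h+1}\Big)^me^{O(\log^2m)}\Pr(F).$$
Hence the law of the layered game is within $e^{-cm}$, in total variation, of the law conditioned on $F\cap E$.

On $F\cap E$, formula (2) gives $L_i=hm+O(1)$, and $\sum_iM_i^2\le ha$. By (3), when $a>0$,
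$$\rho^v=\frac{hm+O(1)}{a+O(1)}.$$
Here $a$ is a sum of $m$ independent bounded variables of mean $h/2$ and variance $h(h+2)/12$. Their squared coefficient of variation is $(h+2)/(3h)=(\mu+4)/(3\mu)$. The central limit theorem gives the first claim. Hoeffding's inequality shows that $\rho^v\le1$ has exponentially small probability, which gives the second. ∎
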